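# Capacity of binary perceptrons after $r$ rounds of local decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the majority rule, each weight of a binary perceptron looks only at its own column of the data, and $n/(\pi\log n)$ random binary patterns can be stored. The enhanced majority rule of (Kim & Roche, 1998) stores linearly many, using about $\log\log n$ rounds of feedback from the patterns. We ask what each round is worth. We let every column and every row broadcast arbitrary short messages. For each fixed $r\ge2$, we show that the best $r$-round protocol stores $(1+o(1))\,n/(2\pi\log^{(r)}n)$ patterns, where $\log^{(r)}$ is the $r$-fold logarithm. Weighted majority votes attain this threshold, and no other local rule or form of feedback improves the constant. At a small constant load, $\log^*n+O(1)$ rounds are necessary and sufficient. The lower bound rests on an entropy argument that replaces Gaussian conditioning when the messages are nonlinear and each entry is seen by two players.

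## 1 Introduction and state of the art

Let $X$ be uniform in $\{\pm1\}^{k\times n}$, with rows $X_i$ (the patterns) and columns $X^j$. For a fixed stability $\kappa\ge0$, we look for $w\in\{\pm1\}^n$ such that

$$\forall i\in\{1,\dots,k\}:\quad\langle X_i,w\rangle\ge\kappa\sqrt n.\tag{1}$$

We write $\lambda=n/k$. Logarithms are natural, and $\log^*x$ is the number of logarithms needed to bring $x$ to at most $1$. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 1.1 Local rules with feedback

There is one player for each column and one for each row. A **protocol** is a sequence of bits written on a public board, with the order of the speakers fixed in advance. Each bit is an arbitrary function of the speaker's column or row, the board, and shared random coins. The output $w$ is an arbitrary function of the final board and the coins. Computation is unlimited.

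The **length** of a protocol is its total number of bits. A **round** is a column phase, in which only columns speak, followed by a row phase, in which only rows speak. A phase may be empty, and within a phase the players may answer each other many times.

A local rule $w_j=f_j(X^j)$ takes one round. Each step of the enhanced majority rule takes one round, as does each iteration of a message-passing algorithm that computes $X^\top u$ and $Xy$ to finite precision. The model also allows parities, hashes, and revision of weights chosen earlier.

### 1.2 Some history

The majority rule was studied in (Venkatesh, 1991), and its sharp threshold $n/(\pi\log n)$ was proved in (Fang & Venkatesh, 1998). Linear capacity was reached in (Kim & Roche, 1998) with order $\log\log n$ steps; see also (Abbe, Li, & Sly, 2022). (Chayti, 2021) treated $\kappa\ge0$ and showed that majority has the largest mean margin among symmetric local rules. That report goes on to argue that enhancing another local rule cannot do better. Making such a comparison precise requires fixing the amount of feedback, which leads to our question.

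For Gaussian patterns, online algorithms (Jo & Lee, 2026) and Lipschitz algorithms (Huang, Sellke, & Sun, 2026) have since been described by stochastic control problems.

The closest work is (Zhang & Sun, 2026). For Gaussian patterns at a constant load below about $0.76$, it shows that $2\log^*n+O(1)$ exact matrix-vector products are necessary and sufficient. Their algorithm repairs violated rows by weighted votes on rapidly shrinking blocks of fresh columns. Their lower bound iterates a recursion of the form $v\mapsto e^{-C/v}$. We use both ideas. Their proof, however, depends on the exact law of a Gaussian matrix given *linear* measurements, and it does not cover binary patterns or general local rules.

Our model is a bipartite version of the shared blackboard model in which each edge of a graph is seen by both endpoints. This sharing is a well-known obstacle to multi-round lower bounds. (Assadi, Kol, & Zhang, 2022) overcame it for specially constructed inputs, whereas our input is uniform.

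### 1.3 Main contributions

We find the sharp threshold for every fixed number $r\ge2$ of rounds (Theorem 2.1). We also find, up to an additive constant, the number of rounds needed at a given small load (Theorem 2.2).

The main new ingredient is the analysis of arbitrary protocols in Appendix B. It shows that every column phase adds fresh Gaussian noise to the margins, and that a row phase cannot by itself improve them.

## 2 Basic results

### 2.1 The weighted majority rule

Given a parameter $a$, put $a_1=a$. As long as $a_t<2\log n$, define

$$n_{t+1}=\big\lceil 8n\max(e^{-a_t/2},n^{-1/8})\big\rceil,\qquad a_{t+1}=\frac{4^{-t-1}n}{2n_{t+1}}.$$

Let $N$ be the first index with $a_N\ge2\log n$, and let $n_1=n-n_2-\dots-n_N$. Split the columns into blocks of sizes $n_1,\dots,n_N$.

**Algorithm 1.** ***Input*** $X,a$. For $t=1,\dots,N$:

1. Each column $j$ of block $t$ announces its weight.
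   - If $t=1$, then $w_j=\operatorname{sign}\sum_iX_{ij}$.
   - If $t>1$, then $w_j=\operatorname{sign}(\langle\hat u,X^j\rangle+\omega_j)$. Here $\hat u=u^{t-1}/|u^{t-1}|$, or $0$ if $u^{t-1}=0$, and the $\omega_j$ are independent and uniform on $[-3,3]$.
2. Each row announces $S_i^t=n^{-1/2}\sum_jX_{ij}w_j$, summed over blocks $1,\dots,t$. Set $u_i^t=(\kappa+2^{-t}-S_i^t)_+$.

***Output*** $w$.

For $k\le n$, this is an $N$-round protocol of length $O(Nn\log n)$.

### 2.2 Main results

Call an $r$-round protocol **short** if its length is at most $n^{1+1/(2000r)}$. For $k\le n$ and $r\le\log^*n$, this allows any polylogarithmic number of bits per player.

**Theorem 2.1. Capacity of $r$ rounds.** *Fix $\kappa\ge0$, $r\ge2$ and $\varepsilon\in(0,1)$, and let*

$$k_r(n)=\frac{n}{2\pi\log^{(r)}n}.$$

*(i) If $k\le(1-\varepsilon)k_r(n)$, then Algorithm 1 gives a short $r$-round protocol that solves (1) with probability $1-o(1)$.*

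*(ii) If $k\ge(1+\varepsilon)k_r(n)$ and $n$ is large, then every short $r$-round protocol solves (1) with probability at most $2/n$.*

In particular, a single exchange of feedback raises the threshold $n/(\pi\log n)$ of the majority rule to $n/(2\pi\log\log n)$.

**Theorem 2.2. Rounds needed at a given load.** *There is an absolute constant $C$ with the following property. Fix $\kappa\ge0$, let $n$ be large, and suppose $1\le\lambda\le\log n$.*

*(i) If $\lambda\ge C(1+\kappa)^2$, then Algorithm 1 with $a=\lambda/10$ solves (1) with probability $1-o(1)$ in at most $\log^*n-\log^*\lambda+C$ rounds.*

*(ii) Every short protocol with $r\le\log^*n-\log^*\lambda-C$ rounds solves (1) with probability at most $2/n$.*

A protocol for $k$ patterns also serves for fewer patterns, since the missing rows can be drawn from the shared coins. In Theorem 2.1 we may therefore take $k$ at the boundary of the stated range.

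### 2.3 Basic ideas of the proofs

After a majority vote, about a fraction $e^{-\lambda/\pi}$ of the rows are violated. Repairing a fraction $\rho$ of the rows takes about a fraction $\sqrt\rho$ of the weights. So a fraction $v\approx e^{-\lambda/(2\pi)}$ of the weights must remain undecided, which explains the change from $\pi$ to $2\pi$. Deciding these weights adds noise of variance $v$ to every margin and spoils a fraction $e^{-c/v}$ of the rows. The process can end once $v$ is of order $1/\log n$.

For the lower bound, we must show that this noise is unavoidable. We track the correlation among the entries of each row, given the board. Clever messages can move correlation between rows and columns. To control this, we make the players disclose additional information at the end of every phase.

On the enlarged board, the entropy of $X$ stays close to its Bethe approximation: row entropies plus column entropies minus entry entropies. It follows that a column phase creates almost no correlation inside a typical row (Lemma B.4). This forces the new part of the margin to be Gaussian, up to a publicly known shift (Lemma B.2).

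## 3 Conclusion

Among short protocols with a fixed number $r\ge2$ of rounds, weighted majority is optimal to first order, for every fixed $\kappa\ge0$. Each additional round adds one logarithm, and linear capacity first becomes possible at $\log^*n+O(1)$ rounds.

These statements are asymptotic, and we have not optimized the exponent $1/(2000r)$. We do not know whether the lower bounds hold for all lengths up to $n^{2-\varepsilon}$.

## A Proofs related to the weighted majority rule

Throughout, $a$ exceeds a large absolute constant and $n$ is large.

### A.1 The blocks

We claim that, for $t<N$,

$$a_t\ge ta,\qquad a_{t+1}\ge\min(6e^{a_t/6},n^{1/9}).\tag{2}$$

By definition, $a_{t+1}\ge4^{-t-1}\min(e^{a_t/2},n^{1/8})/18$. If $a_t\ge ta$, then $t\le2\log n/a$, and the second inequality of (2) follows. If also $t+1<N$, then $a_{t+1}<n^{1/9}$, so $a_{t+1}\ge6e^{a_t/6}\ge2a_t\ge(t+1)a$. This proves (2) by induction.

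Thus $a_t/6$ is at least exponentiated at each step before the last, and

$$n_1/n\ge1-10e^{-a/2}-o(1).$$

For Theorem 2.2, the choice $a=\lambda/10$ gives $N\le\log^*n-\log^*\lambda+C$.

For Theorem 2.1, take $a=(2+\varepsilon)\log^{(r)}n$. Then $a_2\ge6\log^{(r-1)}n$. If $N>r$, (2) would give $a_r\ge6\log n$, a contradiction. Hence $N\le r$.

In the first block, $E[X_{ij}w_j]=E|\sum_lX_{lj}|/k\sim\sqrt{2/(\pi k)}$. With either choice of $a$, we obtain

$$ES_i^1=(1+o(1))\frac{n_1}{n}\sqrt{2\lambda/\pi}\ \ge\ \kappa+\tfrac12+\sqrt{2a}.\tag{3}$$

### A.2 Proof of Theorems 2.1(i) and 2.2(i)

Call round $t<N$ *good* if $|u^t|\le n_{t+1}/(4\sqrt n)$. Consider round $t$, and condition on a past in which all rounds were good.

Suppose $t\ge2$. The variable $\sum_{l\ne i}\hat u_lX_{lj}$ lies in $[-2,2]$ with probability at least $3/4$. The conditional mean of $w_j$ is a nondecreasing function of $\langle\hat u,X^j\rangle$, with slope $1/3$ on $[-3,3]$. Hence $E[X_{ij}w_j]\ge\hat u_i/4$, and

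$$ES_i^t\ge S_i^{t-1}+u_i^{t-1}\ge\kappa+2^{-t+1}.$$

Hoeffding's inequality, together with (3) when $t=1$, gives

$$\Pr(u_i^t>z)\le e^{-a_t-z^2/2}\qquad(z\ge0).\tag{4}$$

In particular, $E(u_i^t)^2\le2e^{-a_t}$ and $E(u_i^t)^4\le8$.

For $i\ne l$, the signs $X_{ij}w_j$ and $X_{lj}w_j$ have nonnegative means, and their product has mean zero. Their covariance is therefore nonpositive. Replace these pairs, one column at a time, by independent pairs with the same marginals. A nonincreasing function of one sign is affine with nonpositive slope, so each replacement can only increase $E[(u_i^t)^2(u_l^t)^2]$. It follows that $\operatorname{Var}|u^t|^2\le8k$.

By Chebyshev's inequality, for $t<N$,

$$|u^t|^2\le2ne^{-a_t}+n^{3/4}\le n_{t+1}^2/(16n)$$

with probability at least $1-8n^{-1/2}$. So all these rounds are good with probability $1-o(1)$. Finally, (4) gives $u^N=0$ except with probability $ke^{-a_N}\le1/n$, and $u^N=0$ implies (1). ∎

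## B Basic lemmas and proofs of the lower bounds

All variables inside entropies take finitely many values. We say that $V$ is *generated from* $M$ if it is a function of $M$ and fresh independent randomness. For $x\in\{\pm1\}^d$, define the deficiency and the total correlation by

$$\operatorname{def}(x|M)=d\log2-H(x|M),\qquad TC(x|M)=\sum_jH(x_j|M)-H(x|M).$$

The chain rule and Pinsker's inequality give

$$E\big|E[x|M]\big|^2\le\sum_jE\big(E[x_j|x_{<j},M]^2\big)\le2\operatorname{def}(x|M).\tag{5}$$

Let $G$ be an independent standard Gaussian, with density $\varphi$ and distribution function $\Phi$. We use two known bounds on the Wasserstein distance $W_1$.

- **(W1)** For independent uniform signs $y_j$ and any real vector $b$, we have $W_1(\sum_jb_jy_j,|b|G)\le\max_j|b_j|$ (Goldstein, 2010).
- **(W2)** If $\int e^{s^2/4}d\nu_0(s)\le2$, then $W_1(\nu,\nu_0)\le C\sqrt{KL(\nu\|\nu_0)}$ for every law $\nu$ on $\mathbb R$ (Djellout, Guillin, & Wu, 2004).

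### B.1 Spread random vectors

**Definition B.1.** A random vector $Z$ is **$\Gamma$-spread** if $E|E[Z|W]-EZ|^2\le\Gamma I(Z;W)$ for every jointly distributed $W$.

By Cauchy–Schwarz, such a vector satisfies, for every random vector $y$,

$$E\langle Z-EZ,y\rangle\le\big(\Gamma\,I(Z;y)\,E|y|^2\big)^{1/2}.\tag{6}$$

Multiplying $y$ by a sign shows that the same bound holds for $E|\langle Z-EZ,y\rangle|$, with $I(Z;y)+\log2$ in place of $I(Z;y)$.

The next lemma is a variant of the decompositions in (Raghavendra & Tan, 2012) and (Eldan, 2020).

**Lemma B.1. Spreading by conditioning.** *For every $Z$ and $\Gamma>0$, there is $V$ generated from $Z$ such that $Z$ is $\Gamma$-spread given each value of $V$, and $\Gamma I(Z;V)\le E|E[Z|V]-EZ|^2$.*

**Proof.** Maximize $E|E[Z|V]-EZ|^2-\Gamma I(Z;V)$ over $V$. This evaluates the concave envelope of a continuous function on a simplex, so a finite $V$ attains the maximum, by compactness and Carathéodory's theorem. The maximum is nonnegative. If some conditional law were not spread, splitting it further would increase the value. ∎

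### B.2 Fresh Gaussian noise

**Lemma B.2. No new correlation implies Gaussian noise.** *Let $x\in\{\pm1\}^n$ and $M$ be jointly distributed, with $n\ge5$. Let $u=u(M)\in\{\pm1\}^n$ be $\sqrt n$-spread. Put*

$$\bar u=Eu,\quad v=1-\frac{|\bar u|^2}n,\quad m=E[x|M],\quad A=\frac{\langle x,\bar u\rangle+\langle m,u-\bar u\rangle}{\sqrt n},$$

$$K=\log n+\operatorname{def}(x|M),\qquad\xi=\sup_V\,[TC(x|M)-TC(x|V)],$$

*where $V$ ranges over variables generated from $M$. For every $1$-Lipschitz $f$ and every $b:\{\pm1\}^n\to\{\pm1\}$,*

$$\Big|E\,b(x)\Big[f\big(\langle x,u\rangle/\sqrt n\big)-f\big(A+\sqrt v\,G\big)\Big]\Big|\le C\big(\sqrt\xi+Kn^{-1/32}\big).$$

**Proof.** Let $\delta=u-\bar u$ and $\gamma=n^{-1/4}$. Apply Lemma B.1 to $m$ with $\Gamma=\gamma$. The resulting $V$ satisfies $I(M;V)\le2K/\gamma$ by (5), and $I(M;x|V)\le I(M;x)\le K$.

Let $U=(b(x),\lfloor\langle x,\bar u\rangle\rfloor)$, so that $H(U)\le2\log n$. Define

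$$m'=E[x|V],\quad p_j=E[x_j|x_{<j},U,M],\quad p'_j=E[x_j|x_{<j},U,V],\quad z=p'-m'.$$

By (5), each of $m,m',p,p'$ has expected squared norm at most $4K$. We will show that $p-m$ is close to $z$, and that $z$ is nearly orthogonal to $\delta$.

Identify a law on $\{\pm1\}$ with its mean, and write $d(\cdot\|\cdot)$ for relative entropy. The chain rule gives

$$\sum_jE\,d(p_j\|m_j)=TC(x|M)+H(U|M),$$

and similarly for $V$. Since $H(U|M)\le H(U|V)$,

$$\sum_jE\big[d(p_j\|m_j)-d(p'_j\|m'_j)\big]\le\xi.\tag{7}$$

Let $\mathcal H=\{j:|m'_j|>1/2\}$. This set is determined by $V$, and $E|\mathcal H|\le16K$.

*Coordinates in $\mathcal H$.* Given $V$, apply (6) to $m$ with $y_j=\operatorname{sign}(m_j-m'_j)\mathbb I(j\in\mathcal H)$. This vector has conditional entropy at most $C|\mathcal H|$, so

$$E\sum_{j\in\mathcal H}|m_j-m'_j|\le C\sqrt\gamma K.$$

The entropy $H_2$ of a sign is a concave, $\frac12$-Hölder function of its mean. Given $V$, the $j$-th bracket in (7) has the same expectation as $H_2(m_j)-H_2(m'_j)+H_2(p'_j)-H_2(p_j)$. The last difference has nonnegative expectation, by concavity. By Cauchy–Schwarz, these coordinates therefore contribute at least $-C\gamma^{1/4}K$ to (7).

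*Coordinates outside $\mathcal H$.* Let $q_j$ be the law proportional to $m_j(\cdot)p'_j(\cdot)/m'_j(\cdot)$. Its normalizing constant is

$$N_j=1+\frac{(m_j-m'_j)z_j}{1-(m'_j)^2}.$$

It is almost surely positive, because the observed $x_j$ has positive mass under all three laws. Evaluating log-likelihood ratios at $x_j$ gives

$$E[d(p_j\|q_j)\,|\,V]=E[d(p_j\|m_j)-d(p'_j\|m'_j)+\log N_j\,|\,V].$$

The vector with entries $z_j\mathbb I(j\notin\mathcal H)/(1-(m'_j)^2)$ is a function of $(x,V)$. Using $\log N_j\le N_j-1$, and (6) given $V$, we get $E\sum_{j\notin\mathcal H}\log N_j\le C\sqrt\gamma K$.

Set $q_j=p_j$ on $\mathcal H$. Then (7) and Pinsker's inequality yield

$$E|p-q|^2\le2\xi+C\gamma^{1/4}K.\tag{8}$$

*The drift.* For every $j$,

$$|q_j-m_j-z_j|\le C\big(m_j^2+(m'_j)^2+(p'_j)^2\big).$$

This is trivial if one of the three means exceeds $1/2$ in absolute value. Otherwise it follows from $\operatorname{artanh}q_j=\operatorname{artanh}m_j+\operatorname{artanh}p'_j-\operatorname{artanh}m'_j$.

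Moreover, $I(u;z)\le I(M;x,V)\le3K/\gamma$, so (6) gives $E|\langle\delta,z\rangle|\le CKn^{3/8}$. Combining these bounds with (8) and $|\delta_j|\le2$, we obtain

$$n^{-1/2}E|\langle\delta,p-m\rangle|\le C(\sqrt\xi+Kn^{-1/32}).\tag{9}$$

*The noise.* We have

$$\langle x,u\rangle=\sqrt nA+\langle\delta,p-m\rangle+\langle\delta,x-p\rangle.$$

Given $(M,U)$, the quantities $\delta$ and $b(x)$ are fixed, and $A$ is fixed up to $n^{-1/2}$. Realize the conditional law of $x$ successively as $x_j=\operatorname{sign}(p_j+\omega_j)$, with independent $\omega_j$ uniform on $[-1,1]$. Put $y_j=\operatorname{sign}\omega_j$.

The variables $x_j-p_j-y_j$ are martingale differences with conditional variances at most $2|p_j|$. Hence

$$n^{-1/2}E|\langle\delta,x-p-y\rangle|\le C(K/n)^{1/4}.$$

By (W1), given $(M,U)$, we may replace $\langle\delta,y\rangle/\sqrt n$ by $|\delta|G/\sqrt n$ at a cost of $2/\sqrt n$.

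Finally, $|\delta|^2/n=v-2\langle\delta,\bar u\rangle/n$, and $E|\langle\delta,\bar u\rangle|\le n^{3/4}$ by (6). So $E\big||\delta|/\sqrt n-\sqrt v\big|\le Cn^{-1/8}$. Together with (9), this proves the lemma. ∎

**Lemma B.3. The independent case.** *Let $u$ be as above and independent of $x$, and let $K=\log n+\operatorname{def}(x)$. For every $1$-Lipschitz $f$,*

$$E_x\Big|E_uf\big(\langle x,u\rangle/\sqrt n\big)-E_Gf\big(\langle x,\bar u\rangle/\sqrt n+\sqrt v\,G\big)\Big|\le CKn^{-1/32}.$$

**Proof.** Apply Lemma B.2 with $M=u$, so that $\xi=0$, and let $b(x)$ be the sign of the difference. By (5) and (6), $E|\langle m,u-\bar u\rangle|\le C\sqrt K\,n^{1/4}$. ∎

### B.3 Enlarging the board

From now on, $1\le\lambda\le\log n$, $r\le\log^*n$, and $n$ is large. Put

$$\eta=n^{-1/(1000r)},\qquad B=n\eta^{-1/2},\qquad\zeta=\eta^{1/20}.$$

Each fixed positive power of $\eta$ is eventually smaller than each fixed negative power of $\log n$.

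With probability at least $1-1/n$, the matrix $X$ has two properties. The first is $\|X\|_{op}\le C\sqrt n$, by the usual net argument. The second is that, for every nonempty set $R$ of $\rho k$ rows and every $y\in\{0,\pm1\}^n$ with $hn\ge1$ nonzero entries,

$$\Big(\frac1{k\sqrt n}\sum_{i\in R}\langle X_i,y\rangle\Big)^2\le C\rho h\Big(\lambda h\log\frac eh+\rho\log\frac e\rho\Big).\tag{10}$$

To see this, let $L=hn\log(e/h)+\rho k\log(e/\rho)\ge\log n$. There are at most $e^{2L}$ pairs $(R,y)$ of the given sizes. By Hoeffding's inequality, each fails (10) with probability at most $2e^{-CL/2}$. Now take a union bound.

**Suppose that an $r$-round protocol of length at most $B$ succeeds with probability greater than $2/n$.** Fix coins for which this remains true. Let $\mathcal E$ be the set of matrices that have both properties and on which the protocol succeeds.

**For the rest of the proof, $X$ is uniform on $\mathcal E$.** Thus $\operatorname{def}(X)\le\log n$, and the output $w=w(X)$ always satisfies $Xw\ge0$. Conditioning on success, and revealing a little information about the output as we do next, are also used in (Zhang & Sun, 2026).

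We add two kinds of information to the board. The original bits ignore these additions. The **cost** of appending $W$ to a board $\tau$ is $I(X;W|\tau)$.

**Hints.** At the start, and after every message (an original bit or an extra message as defined below), append the variable given by Lemma B.1 for the conditional law of $w$, with $\Gamma=\sqrt n$. Then $w$ is $\sqrt n$-spread given each value of the board. The martingale $E[w|\tau]$ has orthogonal increments and squared norm at most $n$. So all the hints together cost at most $\sqrt n$.

**Extra messages.** Number the phases $t=1,\dots,2r$, with columns speaking at odd $t$. Put $\epsilon_t=\eta^{2r+1-t}$. After the original bits of a column phase $t$, check whether

$$\sum_iI(X_{ij};W|\tau)\le(1+\epsilon_t)I(X^j;W|\tau)+\eta\qquad\text{for all }j\text{ and all }W.\tag{11}$$

This is an averaged form of entropic independence (Anari, Jain, Koehler, Pham, & Vuong, 2022). If it fails for some $j$ and $W$, column $j$ posts a message generated from $(X^j,\tau)$ with the conditional law of $W$. A hint follows, and we check again. Row phases are treated symmetrically.

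The check concerns joint laws and not realized values. The order of the speakers therefore remains deterministic.

Let $\tau_0$ be the initial hint and $\tau_t$ the board at the end of phase $t$. Note that $\operatorname{def}(X|\tau_0)\le2\sqrt n$.

**Lemma B.4. Entropy balance.**

*(a) The construction ends after at most $4B/\eta$ messages, and $\operatorname{def}(X|\tau_{2r})\le6B\eta^{-2r}$.*

*(b) For odd $t$ and any $V_1,\dots,V_k$ generated from $\tau_t$,*

$$\sum_i\big[TC(X_i|\tau_t)-TC(X_i|\tau_{t-1},V_i)\big]\le Cr\eta B.$$

*(c) For even $t$,*

$$\sum_iI(X_i;\tau_t|\tau_{t-1})-I(X;\tau_t|\tau_{t-1})\le Cr\eta B.$$

**Proof.** For a board $\tau$, let $T=TC(X|\tau)$ be the total correlation of all $kn$ entries. Define

$$T^{row}=\sum_iTC(X_i|\tau),\qquad T^{col}=\sum_jTC(X^j|\tau),$$

$$P=T-T^{col}=\sum_jH(X^j|\tau)-H(X|\tau),\qquad Q=T-T^{row}=\sum_iH(X_i|\tau)-H(X|\tau).$$

These four quantities lie in $[0,T]$, and $T\le\operatorname{def}(X|\tau)$. A subscript $t$ means evaluation at $\tau_t$.

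Appending information increases each of $T,P,Q$ by at most its cost. A message of column $j$ costs $I(X^j;W|\tau)$, so it does not increase $P$. Likewise, a row message does not increase $Q$. This monotonicity is familiar from (Cerf, Massar, & Schneider, 2002).

*Termination.* An extra message in phase $t$ decreases $T$ by at least $\eta+\epsilon_t\cdot(\text{its cost})$, because it violates (11) or its row version. The initial value of $T$ and all its increases add up to at most $\log n+B+\sqrt n\le3B$. So $T\le3B$ throughout, and

$$\sum_{\text{extra messages}}\big(\eta+\epsilon_t\cdot\text{cost}\big)\le3B.$$

This proves (a). It also shows that phase $t$ costs at most $6B/\epsilon_t$.

For (b) and (c), consider the error of the Bethe approximation,

$$\Delta=P-T^{row}=Q-T^{col}.$$

Initially, $|\Delta_0|\le2\sqrt n$.

*Lower bound on $\Delta$.* For odd $t$, apply (11) with $W=X^{<j}$ and sum over $j$. Since $P_t=\sum_jI(X^j;X^{<j}|\tau_t)$, we get

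$$(1+\epsilon_t)P_t+n\eta\ \ge\ \sum_{i,j}I(X_{ij};X_{i,<j}|\tau_t)=T^{row}_t.$$

Hence $\Delta_t\ge-4\eta B$. The same holds for even $t$ by symmetry.

*Upper bound on $\Delta$.* For odd $t\ge3$,

$$\sum_iI(X_i;\tau_t|\tau_{t-1})=I(X;\tau_t|\tau_{t-1})+Q_{t-1}-Q_t\le9B/\epsilon_t.$$

At $\tau_{t-1}$, the rows satisfy their version of (11) with $\epsilon_{t-1}=\eta\epsilon_t$. Apply it with $W=V_i$ and use data processing:

$$\sum_iTC(X_i|\tau_{t-1},V_i)\ge T^{row}_{t-1}-10\eta B.\tag{12}$$

This also holds for $t=1$, where the right side is negative.

Taking $V_i=\tau_t$ gives $T^{row}_t\ge T^{row}_{t-1}-10\eta B$. Only hints can increase $P$ in this phase, so $P_t\le P_{t-1}+\sqrt n$. Thus $\Delta_t\le\Delta_{t-1}+11\eta B$.

For even $t$, the symmetric argument gives $T^{col}_t\ge T^{col}_{t-1}-10\eta B$ and the same bound on $\Delta_t$. Therefore $|\Delta_t|\le Cr\eta B$ for all $t$.

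*Conclusion.* For odd $t$,

$$T^{row}_t-T^{row}_{t-1}=(P_t-P_{t-1})-(\Delta_t-\Delta_{t-1})\le Cr\eta B,$$

and (12) gives (b). For even $t$, the left side of (c) equals

$$Q_{t-1}-Q_t=(\Delta_{t-1}-\Delta_t)+(T^{col}_{t-1}-T^{col}_t)\le Cr\eta B.\qquad∎$$

Let $J_i$ be the number of messages of row $i$, and let $K_i=\log n+\operatorname{def}(X_i|\tau_{2r})$. The deficiencies of the rows sum to at most that of $X$. Our choice of parameters therefore gives

$$\frac1k\sum_iJ_i\le n^{3/1000},\qquad\frac1k\sum_iK_i\le n^{3/1000},\qquad\frac{Cr\eta B}k\le\eta^{1/3}.\tag{13}$$

### B.4 The effect of one phase

A **replica** at a board $\tau$ is a vector $w'$ generated from $\tau$ with the conditional law of $w$. Its margins are $S'_i=\langle X_i,w'\rangle/\sqrt n$. The bound on $\|X\|_{op}$ gives $k^{-1}\sum_i(S'_i)^2\le C\lambda$.

Let $\beta=c_0/\sqrt\lambda$, where $c_0\le1$ is a small absolute constant fixed in Lemma B.7. Define

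$$f(s)=(-\beta-s)_+,\qquad v(\tau)=1-\frac{|E[w|\tau]|^2}n,\qquad D_t=\frac1k\sum_iEf(S'_i),$$

where $D_t$ uses a replica at $\tau_t$. Thus $v(\tau)$ measures how much of $w$ is undecided, and $D_t$ measures the violations of a replica. The final board determines $w$, so $D_{2r}=0$.

**Lemma B.5. Column phases add noise.** *Let $t$ be odd, take a replica at $\tau_t$, and put $\bar S=E[k^{-1}\sum_iS'_i\,|\,\tau_{t-1}]$. Then $\bar S\le C\sqrt\lambda$ and*

$$D_t\ge Ef\big(\bar S+\sqrt{v(\tau_{t-1})}\,G\big)-\zeta.$$

**Proof.** The bound on $\bar S$ follows from Cauchy–Schwarz. Given $\tau_{t-1}$, the replica has the law of $w$, so it is $\sqrt n$-spread. Apply Lemma B.2 under this conditioning, with $x=X_i$, $M=(\tau_t,w')$, $u=w'$ and $b=1$. Call the resulting shift $A_i$.

Any variable generated from $M$ is also generated from $\tau_t$. So Lemma B.4(b) and (13) bound the error, averaged over $i$ and $\tau_{t-1}$, by $C\eta^{1/6}$.

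The test function $f$ lets us replace $S'_i$ by $A_i+\sqrt vG$. By convexity, replacing $A_i$ by $k^{-1}\sum_lE[A_l|\tau_{t-1}]$ can only lower the average. Lemma B.2 with the identity as test function shows that this mean is within $C\eta^{1/6}$ of $\bar S$ in $L^1$. ∎

**Lemma B.6. Row phases do not help.** *For even $t$, $|D_t-D_{t-1}|\le\zeta$.*

**Proof.** Let $\Lambda=\eta^{-1/12}$ and $\tilde f=\min(f,\Lambda)/\Lambda$. Since $0\le f(s)-\Lambda\tilde f(s)\le s^2/\Lambda$, replacing $f$ by $\Lambda\tilde f$ changes $D_t$ and $D_{t-1}$ by at most $C\lambda/\Lambda$. It suffices to prove the statement for $\tilde f$ with the bound $C\eta^{1/6}$.

A *step* is a message together with its hint. Let $\sigma_0=\tau_{t-1},\dots,\sigma_L=\tau_t$ be the successive boards. For fixed $x$, the sequence

$$F_l(x)=E\big[\tilde f(\langle x,w\rangle/\sqrt n)\,\big|\,\sigma_l\big]$$

is a martingale with values in $[0,1]$. We must bound the average over $i$ of $|E[F_L(X_i)-F_0(X_i)]|$. Let $O_i$ be the set of steps at which row $i$ speaks.

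*A row's own steps.* Put $d_l=E[w|\sigma_l]-E[w|\sigma_{l-1}]$ and $e_i=\sum_{l\in O_i}E|d_l|^2/n$. Orthogonality gives $\sum_ie_i\le1$. We also have

$$E|\langle X_i,d_l\rangle|\le(2K_iE|d_l|^2)^{1/2},\qquad|v(\sigma_l)-v(\sigma_{l-1})|\le2|d_l|/\sqrt n.$$

The first bound follows from (5), conditioning on $\sigma_l$ and on the sign of $\langle X_i,d_l\rangle$. Applying Lemma B.3 at $\sigma_{l-1}$ and at $\sigma_l$ now gives

$$\Omega_i:=\sum_{l\in O_i}E|F_l(X_i)-F_{l-1}(X_i)|\le CJ_iK_i\big(n^{-1/32}+e_i^{1/4}\big).$$

By (13) and Markov's inequality, all but a fraction $Cn^{-1/200}$ of the rows have $J_i,K_i\le n^{1/100}$ and $e_i\le n^{-1/2}$. For these rows, $\Omega_i\le Cn^{-1/100}$.

*The other steps.* Put $\chi_i=\sum_{l\notin O_i}I(X_i;\sigma_l|\sigma_{l-1})$. For $l\in O_i$, the information $I(X_i;\sigma_l|\sigma_{l-1})$ is at least the cost of that step's message. These costs, summed over all rows, total at least $I(X;\tau_t|\tau_{t-1})-\sqrt n$. So Lemma B.4(c) and (13) give $k^{-1}\sum_i\chi_i\le2\eta^{1/3}$.

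Define a second law for $(X_i,\sigma_0,\dots,\sigma_L)$. Keep the law of $(X_i,\sigma_0)$, and keep the transition kernels at steps in $O_i$. At the other steps, and wherever a kernel is undefined, draw $\sigma_l$ from its law given $\sigma_{l-1}$ alone. The relative entropy of the true law with respect to this one is $\chi_i$. Their total variation distance is therefore at most $\sqrt{\chi_i}$.

Under the second law, the increments of $F_l(X_i)$ at steps outside $O_i$ sum to a martingale. Stop it as soon as the absolute increments at steps in $O_i$ add up to more than $1$. The stopped martingale is bounded by $3$, so its true expectation is at most $6\sqrt{\chi_i}$ in absolute value. Under the true law, stopping occurs with probability at most $\Omega_i$. Hence

$$|E[F_L(X_i)-F_0(X_i)]|\le6\sqrt{\chi_i}+C\Omega_i.$$

Average over $i$, using the trivial bound $1$ for the exceptional rows. The result is at most $C\eta^{1/6}$. ∎

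### B.5 The first round and the price of repair

Put $\mu=\sqrt{2\lambda/\pi}$.

**Lemma B.7. The first round.** *If $c_0$ is small enough, then $D_1\ge\beta^3\varphi(\mu+3)-2\zeta$.*

**Proof.** Write $v=v(\tau_0)$ and $\bar w=E[w|\tau_0]$.

Given $\tau_0$, the rows have average deficiency $o(1)$ and are independent of a replica $w'$ at $\tau_0$. By Pinsker's inequality and the central limit theorem, the expected fraction of rows with $S'_i\le-1$ is at least $1/10$. Since $Xw\ge0$,

$$kn/10\le E|X(w-w')|^2\le Cn^2Ev.$$

We can therefore choose $c_0$ so that $Ev\ge2\beta^2$. Then $\Pr(v\ge\beta^2)\ge\beta^2$.

Next, let $y$ be any sign coupled with $G$, and write $Ey=1-2\Phi(z)$. The expectation $E[Gy]$ is largest for $y=\operatorname{sign}(G-z)$. Thus

$$E[Gy]\le2\varphi(z)\le\sqrt{\tfrac2\pi\big(1-(Ey)^2\big)}.\tag{14}$$

The last inequality is equivalent to $(2\Phi(z)-1)^2\le1-e^{-z^2}$. This compares the Gaussian measure of a square with that of its circumscribed disc.

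Now take a replica $w'$ at $\tau_1$, and let $g_j=k^{-1/2}\sum_iX_{ij}$. Then

$$\bar S=\frac{\sqrt\lambda}n\sum_jE[g_jw'_j|\tau_0].$$

The columns have average deficiency at most $2/\sqrt n$ given $\tau_0$. By (W1) and (W2), the conditional law of $g_j$ is on average within $Cn^{-1/4}$ of that of $G$ in $W_1$. Since $E[w'_j|\tau_0]=\bar w_j$, (14) and concavity of the square root give

$$E(\bar S-\mu\sqrt v)_+\le C\sqrt\lambda\,n^{-1/4}\le\zeta.$$

Lemma B.5 yields $D_1\ge Ef(\sqrt v(\mu+G))-2\zeta$. When $v\ge\beta^2$ and $G\le-\mu-2$, the integrand is at least $\beta$. Finally, $\Pr(G\le-\mu-2)\ge\varphi(\mu+3)$. ∎

Let $\psi(h)=h^2\log(e/h)$. On $[0,1]$ this function is increasing and Lipschitz, and $\psi(h)\le h$.

**Lemma B.8. Repair needs undecided weights.** *For every $t$, $D_t\le C\lambda^2E\psi(v(\tau_t))+\zeta$.*

**Proof.** Let a replica $w'$ at $\tau_t$ differ from $w$ in $hn$ places. Let $R=\{i:S'_i<-\beta\}$, with $|R|=\rho k$, and put $Y=k^{-1}\sum_{i\in R}|S'_i|$. Then $Y\ge\beta\rho$ and $Y\ge k^{-1}\sum_if(S'_i)$.

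Suppose $R$ is nonempty. Since $Xw\ge0$, (10) with $y=(w-w')/2$ gives

$$Y^2\le C\rho\lambda\psi(h)+Ch\rho^2\log(e/\rho).$$

If the first term is the larger, then $\rho\le Y/\beta$ gives $Y\le C\lambda\psi(h)/\beta$. Otherwise $\beta^2\le Ch\log(e/\rho)$, so that

$$\rho\le e^{1-c\beta^2/h}\le C(h/\beta^2)^4,\qquad Y\le C\sqrt\rho\le Ch^2/\beta^4.$$

In all cases, $Y\le C\lambda^2\psi(h)$.

Given $\tau_t$, the vectors $w$ and $w'$ are independent and $\sqrt n$-spread, with a common mean $\bar w$. By (6), $E|\langle w,w'\rangle-|\bar w|^2|\le2n^{3/4}$. This says that $E|2h-v(\tau_t)|\le2n^{-1/4}$, and the lemma follows. ∎

### B.6 Proof of Theorems 2.1(ii) and 2.2(ii)

For a large absolute constant $C_1$, define the increasing sequence

$$\ell_1=\frac\lambda\pi+C_1\sqrt\lambda,\qquad\ell_{s+1}=C_1\ell_s^3e^{\ell_s/2}.$$

Suppose that $e^{-\ell_r}\ge3\zeta$. We show by induction that $D_{2s}\ge e^{-\ell_s}$ for all $s\le r$.

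For $s=1$, Lemmas B.6 and B.7 give $D_2\ge2e^{-\ell_1}-3\zeta\ge e^{-\ell_1}$.

Assume the claim for some $s<r$, and write $v=v(\tau_{2s})$. Lemma B.8 gives $E\psi(v)\ge2y$, where $y=ce^{-\ell_s}/\lambda^2$. So $\psi(v)\ge y$ with probability at least $y$. On this event $v\ge y$, and therefore

$$v\ge v_*:=\sqrt{y/\log(e/y)}.$$

Lemmas B.5 and B.6 now give

$$D_{2s+2}\ge y\sqrt{v_*}\,\varphi\big(C\sqrt{\lambda/v_*}\big)-2\zeta\ge2e^{-C\lambda/v_*}-2\zeta,$$

where we used $y\ge v_*^2$. Since $\lambda\le\pi\ell_s$, we have $C\lambda/v_*\le\ell_{s+1}$ if $C_1$ is large. This completes the induction.

But $D_{2r}=0$. Hence a short $r$-round protocol can succeed with probability greater than $2/n$ only if

$$\ell_r\ \ge\ \log\frac1{3\zeta}=\frac{\log n}{20000\,r}-\log3.\tag{15}$$

For Theorem 2.1(ii), take $k=\lceil(1+\varepsilon)k_r(n)\rceil$, so that $\lambda\to\infty$. The recursion gives

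$$\log^{(r-1)}\ell_r=(1+o(1))\frac\lambda{2\pi}=\frac{1+o(1)}{1+\varepsilon}\log^{(r)}n.$$

On the other hand, (15) gives $\log^{(r-1)}\ell_r\ge(1-o(1))\log^{(r)}n$. This is a contradiction.

For Theorem 2.2(ii), note that $C_1\ell^3e^{\ell/2}\le e^\ell$ for large $\ell$. So $\ell_r$ is at most the $(r-1)$-fold exponential of $C\lambda$. By (15), $\ell_r\ge\log\log n$. Taking $\log^*$ gives $r\ge\log^*n-\log^*\lambda-C$, and enlarging $C$ proves the theorem. ∎
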